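\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof for a parallel hybrid method]
{A short convergence proof for a parallel hybrid method for equilibrium
problems, variational inequalities and nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H05, 47H09, 47J25, 65Y05}
\keywords{Hybrid projection, equilibrium problem, inverse strongly monotone
operator, strong convergence.}

\begin{abstract}
Hieu proved that a parallel hybrid method converges strongly to the nearest
common solution of finitely many equilibrium problems, variational
inequalities and fixed point problems in a Hilbert space. We give a short
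proof of this theorem under the same hypotheses. One elementary inequality
handles all three kinds of problem, and it yields both the descent estimates
and the identification of the limit. The same proof allows weaker conditions
on the parameters and a simpler projection step.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$,
and $P_Dx$ denotes the unique point of a set $D$ nearest to $x$, whenever
there is one. To an operator $A:C\to H$, a mapping $S:C\to C$ and a bifunction
$f:C\times C\to\mathbb R$ we attach the solution sets
\begin{align*}
VI(A,C)&=\{p\in C:\langle Ap,y-p\rangle\ge0\ \text{for all }y\in C\},\\
F(S)&=\{p\in C:Sp=p\},\\
EP(f)&=\{p\in C:f(p,y)\ge0\ \text{for all }y\in C\}.
\end{align*}
Under the conditions (A1)--(A4) of Section 2, the resolvent $T_r^fx$ is
defined, for $x\in H$ and $r>0$, as the point $z\in C$ such that
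\begin{equation}\label{eq:res}
f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in C.
\end{equation}

Hybrid methods approach a solution set by projecting the starting point onto
simple sets that contain it. They go back to Haugazeau \cite{Ha}. Bauschke and
Combettes \cite{BC} turned his construction into a general principle, and
Nakajo and Takahashi \cite{NT} used it for nonexpansive mappings. In 2010,
Saeidi \cite{Sa} treated the three problems above together, applying the
operators one after another. Anh and Chung \cite{AC} instead evaluated a
finite family of mappings in parallel and kept the output farthest from the
current iterate.

In 2015, Hieu \cite{H1} combined these ideas. Given bifunctions
$f_1,\dots,f_K$, operators $A_1,\dots,A_M$, mappings $S_1,\dots,S_N$ and a
point $x_0\in H$, his method computes, for $n\ge0$,
\begin{equation}\label{eq:alg}
\begin{cases}
z_n^l=T_{r_n}^{f_l}x_n,\quad 1\le l\le K,\\
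u_n^k=P_C(\bar z_n-\lambda A_k\bar z_n),\quad 1\le k\le M,\\
y_n^i=\alpha_n\bar u_n+(1-\alpha_n)S_i\bar u_n,\quad 1\le i\le N,\\
C_n=\{v\in H:\|v-\bar y_n\|\le\|v-\bar z_n\|\le\|v-x_n\|\},\\
Q_n=\{v\in H:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}
\end{equation}
Here $\bar z_n$, $\bar u_n$, $\bar y_n$ are points farthest from $x_n$ among
the $z_n^l$, the $u_n^k$, the $y_n^i$, respectively, with ties broken
arbitrarily. The main result \cite[Theorem 3.1]{H1} says that $\{x_n\}$
converges strongly to the common solution nearest to $x_0$. Its proof has
seven steps and uses a different limit argument for each kind of problem.

The shortest alternative we know is to adapt an abstract convergence theorem,
such as that of \cite{BC} or \cite[Proposition 2.1]{ACS}. Aoyama \cite{Ao}
treats the method of Anh and Chung in this spirit; see also \cite{AI}. The
work then moves into checking the hypotheses. One needs the closedness and
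convexity of the solution sets, the firm nonexpansiveness of $T_r^f$, the
strong quasinonexpansiveness of $P_C(I-\lambda A)$, the demiclosedness
principle, and a limit argument for resolvents with varying parameter.

The proof below calls on neither an abstract convergence theorem nor any of
these five results. The first is unnecessary, and the other four are replaced
by the single inequality \eqref{eq:key}, which comes from adding two
inequalities and completing a square. Moreover, one weak cluster point gives
strong convergence of the whole sequence, without the Kadec--Klee property.
Besides basic Hilbert space facts, we take for granted only that the
resolvents in \eqref{eq:alg} are defined.

Our contribution is this reduction; the ingredients have earlier sources. The
common form of the three problems is the generalized equilibrium problem (see
\cite{TT}). Hieu himself used it to merge the first two problems in a
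shrinking projection method \cite[Corollary 1]{H2}. The completion of the
square, and the estimate in Lemma \ref{lem}(a), are familiar from
forward--backward splitting (see \cite{Co}). Comparing a weak limit with its
own image, as in Lemma \ref{lem}(b), is the idea of Opial's proof of
demiclosedness \cite{Op}. Our handling of $Q_n$ in Steps 1 and 2 is the
standard one \cite{Ha,BC,NT}, and the farthest points are used as in
\cite{AC,H1}.

Section 2 contains the definitions and the one lemma we need. Section 3 proves
the theorem and records what else the proof gives.

\section{Preliminaries}

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
Recall that bounded sequences in $H$ have weakly convergent subsequences, that
closed convex sets are weakly closed, and that for a nonempty closed convex
set $D$ the projection exists and satisfies
\begin{equation}\label{eq:proj}
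b=P_Da\iff b\in D\ \text{ and }\ \langle a-b,b-y\rangle\ge0
\ \text{ for all }y\in D.
\end{equation}

A mapping $S$ is \emph{nonexpansive} if it is $1$-Lipschitz. An operator $B$
is \emph{$\beta$-inverse strongly monotone}, where $\beta>0$, if
\[
\langle Ba-Ba',a-a'\rangle\ge\beta\|Ba-Ba'\|^2
\]
for all $a,a'$ in its domain. If $S$ is nonexpansive, then $B=I-S$ has this
property with $\beta=1/2$: expand the left side of
$\|(a-a')-(Ba-Ba')\|^2\le\|a-a'\|^2$.

The conditions on a bifunction $f$ are the usual ones. For all $x,y,z\in C$:
\begin{enumerate}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
\item[(A3)] $\limsup_{t\to0^+}f(tz+(1-t)x,y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}
They guarantee that \eqref{eq:res} has exactly one solution $z\in C$ for each
$x\in H$ and $r>0$; see \cite{BO} and \cite[Lemma 2.12]{CH}. This says
precisely that the first line of \eqref{eq:alg} makes sense for every $x_0$
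and $r_0$, so it is needed even to state the theorem. Apart from this, we use
only (A2).

Let the $f_l$ satisfy (A1)--(A4), let the $A_k:C\to H$ be $\alpha$-inverse
strongly monotone, and let the $S_i:C\to C$ be nonexpansive. Let $(f,B)$ be
any one of the pairs $(f_l,0)$, $(0,A_k)$, $(0,I-S_i)$, where the zero
operator has domain $H$. For $a$ in the domain of $B$, $b\in C$ and $r>0$,
call $(a,b)$ a \emph{move of size $r$} if
\begin{equation}\label{eq:move}
f(b,y)+\langle Ba,y-b\rangle+\frac1r\langle y-b,b-a\rangle\ge0
\qquad\text{for all }y\in C.
\end{equation}
Call $p$ a \emph{solution} if $(p,p)$ is a move; this does not depend on the
size. In each case $f$ satisfies (A2) and $B$ is $\beta$-inverse strongly
monotone. By \eqref{eq:res} and \eqref{eq:proj}, for each $a$ and $r$ there is
exactly one move $(a,b)$, as follows:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
(f,B)&\beta&b&\text{solutions}\\ \hline
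(f_l,0)&\text{arbitrary}&T_r^{f_l}a&EP(f_l)\\
(0,A_k)&\alpha&P_C(a-rA_ka)&VI(A_k,C)\\
(0,I-S_i)&1/2&P_C\bigl((1-r)a+rS_ia\bigr)&F(S_i)
\end{array}
\]
For the last entry, take $r=1$.

\begin{lemma}\label{lem}
Fix a pair $(f,B)$ and a constant $\beta$ from the table.
\begin{enumerate}
\item[(a)] If $(a,b)$ is a move of size $r$ and $p$ is a solution, then
\[
\|b-p\|^2\le\|a-p\|^2-\Bigl(1-\frac r{2\beta}\Bigr)\|a-b\|^2.
\]
\item[(b)] If $(a_n,b_n)$ are moves of sizes $t_n$, with $\inf_n t_n>0$,
$a_n-b_n\to0$ and $b_n\rightharpoonup q$, then $q$ is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Any two moves $(a,b)$ and $(a',b')$, of sizes $r$ and $s$, satisfy
\begin{equation}\label{eq:key}
\Bigl\langle\frac{a-b}r-\frac{a'-b'}s,\;b-b'\Bigr\rangle
\ge-\frac1{4\beta}\,\|(a-b)-(a'-b')\|^2.
\end{equation}
To see this, put $g=Ba-Ba'$ and $e=(a-b)-(a'-b')$. Write \eqref{eq:move} for
the first move with $y=b'$ and for the second with $y=b$, and add. By (A2),
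the left side of \eqref{eq:key} is at least
\[
\langle g,b-b'\rangle=\langle g,a-a'\rangle-\langle g,e\rangle
\ge\beta\|g\|^2-\|g\|\,\|e\|\ge-\frac{\|e\|^2}{4\beta}.
\]

(a) Take $a'=b'=p$ in \eqref{eq:key} and multiply by $2r$:
\[
\|a-p\|^2-\|b-p\|^2-\|a-b\|^2=2\langle a-b,b-p\rangle
\ge-\frac r{2\beta}\|a-b\|^2.
\]

(b) Since $q\in C$, there is a move $(q,b)$ of size $\beta$. Apply
\eqref{eq:key} to $(q,b)$ and $(a_n,b_n)$. The first entry of the inner
product tends strongly to $(q-b)/\beta$, and the second tends weakly to $b-q$.
Therefore
\[
-\frac1\beta\|q-b\|^2\ge-\frac1{4\beta}\|q-b\|^2.
\]
This forces $b=q$, so $q$ is a solution.
\end{proof}

\section{Main results}

The set of common solutions is
\[
F=\bigcap_{l=1}^KEP(f_l)\;\cap\;\bigcap_{k=1}^MVI(A_k,C)\;\cap\;
\bigcap_{i=1}^NF(S_i).
\]

\begin{theorem}[{Hieu \cite[Theorem 3.1]{H1}}]\label{thm}
Suppose that $f_1,\dots,f_K$ satisfy {\rm(A1)--(A4)}, that
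$A_1,\dots,A_M:C\to H$ are $\alpha$-inverse strongly monotone, that
$S_1,\dots,S_N:C\to C$ are nonexpansive, and that $F\ne\emptyset$. Take
$0<\lambda<2\alpha$ and parameters with
\begin{enumerate}
\item[(i)] $0\le\alpha_n\le1$ and $\limsup_{n\to\infty}\alpha_n<1$;
\item[(ii)] $\inf_n r_n>0$.
\end{enumerate}
Then, for every $x_0\in H$, the method \eqref{eq:alg} is well defined and
$x_n\to P_Fx_0$.
\end{theorem}

\begin{proof}
By the table,
\begin{equation}\label{eq:moves}
(x_n,z_n^l),\qquad(\bar z_n,u_n^k),\qquad(\bar u_n,y_n^i)
\end{equation}
are moves of sizes $r_n$, $\lambda$, $1-\alpha_n$ for the pairs $(f_l,0)$,
$(0,A_k)$, $(0,I-S_i)$. The only exception is the third one when $\alpha_n=1$,
and then $y_n^i=\bar u_n$.

\smallskip
\noindent\textbf{Step 1.} \emph{The method is well defined and
$F\subset C_n\cap Q_n$.}
Suppose that $x_n$ is defined and $F\subset Q_n$, as is the case for $n=0$.
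Put $c=1-\lambda/(2\alpha)>0$. For $p\in F$, Lemma \ref{lem}(a) with
$\beta=r_n$, $\alpha$, $1/2$ for the three kinds of move gives
\begin{equation}\label{eq:descent}
\begin{aligned}
\|\bar z_n-p\|^2&\le\|x_n-p\|^2-\tfrac12\|x_n-\bar z_n\|^2,\\
\|\bar u_n-p\|^2&\le\|\bar z_n-p\|^2-c\,\|\bar z_n-\bar u_n\|^2,\\
\|\bar y_n-p\|^2&\le\|\bar u_n-p\|^2.
\end{aligned}
\end{equation}
Hence $F\subset C_n$. After squaring, the inequalities defining $C_n$ are
affine in $v$, so $C_n\cap Q_n$ is nonempty, closed and convex. Thus $x_{n+1}$
is defined, and \eqref{eq:proj} gives $F\subset C_n\cap Q_n\subset Q_{n+1}$.

\smallskip
\noindent\textbf{Step 2.} \emph{The differences $z_n^l-x_n$, $u_n^k-x_n$,
$y_n^i-x_n$ all tend to $0$.}
The definition of $Q_n$ can be written as
\begin{equation}\label{eq:Q}
\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2\qquad(v\in Q_n).
\end{equation}
Taking $v\in F$ shows that $\{x_n\}$ is bounded. Taking $v=x_{n+1}$ shows that
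$\|x_n-x_0\|$ is nondecreasing, say with limit $\rho$, and then that
$x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$,
\[
\|\bar y_n-x_n\|\le\|\bar y_n-x_{n+1}\|+\|x_{n+1}-x_n\|
\le2\|x_{n+1}-x_n\|\to0.
\]
Fix $p\in F$ and add the three inequalities \eqref{eq:descent}. As $\{x_n\}$
is bounded, we get
\[
\tfrac12\|x_n-\bar z_n\|^2+c\,\|\bar z_n-\bar u_n\|^2
\le\|x_n-p\|^2-\|\bar y_n-p\|^2\to0.
\]
So the distances from $x_n$ to $\bar z_n$, $\bar u_n$ and $\bar y_n$ tend to
$0$. These are the farthest points of their families, and the claim follows.

\smallskip
\noindent\textbf{Step 3.} \emph{$x_n\to P_Fx_0$.}
By (i), (ii) and boundedness, there is a subsequence along which $r_n$ and
$1-\alpha_n$ are bounded away from $0$ and $x_n$ converges weakly to a point
$q$. By Step 2, Lemma \ref{lem}(b) applies along this subsequence to each of
the moves \eqref{eq:moves}, for every $l$, $k$ and $i$. Hence $q\in F$, and so
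$q\in Q_n$ for all $n$. Also $\|q-x_0\|\le\rho$, because closed balls are
weakly closed. Now \eqref{eq:Q} gives, for the whole sequence,
\[
\|q-x_n\|^2\le\rho^2-\|x_n-x_0\|^2\to0.
\]
Finally, letting $n\to\infty$ in \eqref{eq:Q} with $v=p\in F$ yields
$\|q-x_0\|^2+\|p-q\|^2\le\|p-x_0\|^2$. Thus $q$ is the unique point of $F$
nearest to $x_0$.
\end{proof}

\begin{remark}
The initialization in \cite{H1} also sets $C_0=Q_0=C$. If this is read as
overriding the formulas in \eqref{eq:alg} for $n=0$, the proof is unaffected,
since $F\subset C$ and \eqref{eq:Q} is an identity when $n=0$.
\end{remark}

The argument proves somewhat more than was stated.

\begin{corollary}\label{cor}
Theorem \ref{thm} remains true after either or both of the following changes:
\begin{enumerate}
\item[(a)] conditions {\rm(i)} and {\rm(ii)} are weakened to
$0\le\alpha_n\le1$, $r_n>0$ and
\[
\limsup_{n\to\infty}\,\min\{r_n,1-\alpha_n\}>0;
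\]
\item[(b)] $C_n$ is replaced by
$\{v\in H:\|v-\bar y_n\|\le\|v-x_n\|\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Beyond $0\le\alpha_n\le1$ and $r_n>0$, conditions (i) and (ii) served only to
choose the subsequence in Step 3, and (a) is enough for that. The set in (b)
is closed and convex, contains $F$ by \eqref{eq:descent}, and gives
$\|x_{n+1}-\bar y_n\|\le\|x_{n+1}-x_n\|$. Nothing else about $C_n$ was used.
\end{proof}

When all $f_l$ vanish we have $T_r^{f_l}=P_C$, and Corollary \ref{cor}(b)
gives the second convergence theorem of Hieu \cite[Theorem 3.5]{H1}, for the
iteration run without its stopping tests. When the $A_k$ vanish as well, it
gives the theorem of Anh and Chung \cite{AC} for nonexpansive mappings, in the
form stated in \cite[Corollary 3.6]{H1}.

\end{document}
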